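# A Size–Conditioning Tradeoff for Least Absolute Deviation Neural Networks and Extended Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection neural networks for least absolute deviation (LAD) problems converge globally, but ill-conditioning makes them slow. For least squares, one change of variables removes ill-conditioning for all data. We show that LAD has no comparable remedy of small size, even when auxiliary variables and constraints are allowed.

For every large $k$ we construct a design matrix with entries $0,\pm1$ and polynomially many rows. We consider all its reformulations as a linear program that has a fixed matrix, receives the data through a linear map, and preserves the optimal value. Suppose the reformulation has at most $2^k$ rows. Then, for some $0/1$ data vector and some initial state, its projection network needs time $2^k$, in units of the inverse gain, to halve its distance from the equilibrium set. The circuit imbalance of its matrix also exceeds $2^k$, even if the value is preserved only to relative error $2^{-15k}$. In particular, there are polytopes with polynomially many facets for which no extended formulation has both polynomial size and polynomial circuit imbalance. No complexity assumption is used.

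**Index Terms:** Circuit imbalance; extended formulation; ill-conditioned problem; least absolute deviation (LAD); neural network (NN); time constant

## I. Introduction

Least absolute deviation (LAD) fitting is a standard way to keep a few gross errors from ruining an estimate [2]. With prior information expressed by linear constraints, the problem is

$$\text{Minimize } \|Ax-b\|_1\quad\text{subject to } C^Tx=d,\ E^Tx\le f. \tag{1}$$

In signal processing the design $A$ and the constraints are often fixed, while the data vector $b$ changes.

Following Tank and Hopfield [3], many authors have built analog neural networks (NNs) for this problem. The network of Cichocki and Unbehauen [4] handles ill-conditioning through an adjustable regularization. Wang and Peterson [1] gave a network with nothing to adjust and proved its global convergence under equality constraints. Hu, Sun and Zhang [5] treated more general constraints. The aim in [1] is to obtain exact solutions in real time, including for ill-conditioned problems, but no rate of convergence is proved there.

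For least squares, orthonormalizing the columns of $A$ gives a gradient flow of unit rate. For LAD, rates are governed by Hoffman's constant [7], [10] or by the closely related *circuit imbalance* $\kappa$ [8]. The latter depends only on the column space, so orthonormalizing does not change it. Cole, Hertrich, Tao and Végh [11] gave a first-order method whose running time is polynomial in such an imbalance measure. Dadush, Huiberts, Natura and Végh [9] characterized how far diagonal scaling can reduce $\kappa$.

Scaling is only the simplest reformulation. One may add variables and constraints, pass to an *extended formulation* [13], or convert the problem to a network flow. Reformulation is also used in practice to speed up primal–dual solvers [12]. It can be much stronger than scaling: if size is unlimited, every design has a reformulation with $\kappa=1$ (Section IV). If polynomial size and polynomial $\kappa$ could always be had together, then every design would have a small projection network with a polynomial time constant.

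We prove that they cannot. For explicit designs $A_k$ with polynomially many rows, the following hold for all large $k$.

1. Take any value-preserving linear reformulation (Definition 4) with at most $2^k$ rows. For some $0/1$ data vector, the product of the gain and the time constant of its network is at least $2^k$ (Theorem 1).
2. For a related constrained LAD problem, replace the constraints by any extended formulation with at most $2^k$ inequalities. For some data and initial state, the primal variables themselves are equally slow (Theorem 2).
3. Every reformulation with at most $2^k$ rows and relative error $2^{-15k}$ has $\kappa>2^k$ (Theorem 3).

These are asymptotic worst-case results, and the number of rows of $A_k$ is a polynomial of large degree. They do not cover arbitrary network architectures or nonlinear preprocessing of the data.

The well-known lower bounds for extended formulations [14], [15] cannot give such results, because our polytopes already have few facets. Lower bounds are also known for formulations by uncapacitated flows [16]. To our knowledge, no superpolynomial bound was known for a polytope with few facets when only the conditioning of the formulation is restricted.

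The proof draws on several earlier ideas. The use of nonnegative factorizations is due to Yannakakis [13], and matrices like the one in Proposition 4 appear in [17]–[19]. Göös et al. [20] showed that low-degree Sherali–Adams refutations can require exponentially large coefficients. Propositions 1 and 2 give a different, self-contained instance of that phenomenon, using Grigoriev's knapsack functional [21]. Proposition 3 adapts the lifting method of [22]–[24] and keeps its error exponentially small. The main new step turns good conditioning of an arbitrary formulation into a nonnegative factorization with a bounded coefficient.

Section II collects definitions and lemmas. Section III proves the three theorems. Section IV gives an upper bound and examples, and Section V concludes.

## II. Preliminary Definitions and Lemmas

Unmarked norms and distances are Euclidean. We write $\mathbf 1_Y$ for the indicator vector of a set $Y$, $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega(y)$ for the normal cone at $y\in\Omega$.

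**Definition 1 (Projection Network [1], [6]).** Let $D$ be a real matrix with $L$ rows, and let $\Omega=\prod_j\Omega_j$ be a product of nonempty closed intervals. Consider

$$V_{D,\Omega}(h)=\inf_x\ \sup_{y\in\Omega}\ y^T(Dx-h). \tag{2}$$

The intervals $[-1,1]$, $\mathbb R$, $[0,\infty)$ and $\{1\}$ give an absolute deviation, an equality, an inequality and a linear cost, respectively. Thus (2) covers (1) and every linear program. Its network has state $u=(x,y)$ and obeys

$$\dot x=-\rho_1+D^T\rho_2,\qquad \dot y=-\rho_2-D\rho_1, \tag{3}$$

where $\rho_1=D^Ty$ and $\rho_2=y-P_\Omega(y+Dx-h)$. Its *gain* is $\gamma=1+\|D\|^2$.

For deviations and equalities, (3) is the network of [1, eq. (5)], up to the sign of the equality multipliers. Inequalities are handled by projection as in [6], rather than by the modification in [1, Sec. III-B].

The linear map from $\rho=(\rho_1,\rho_2)$ to $\dot u$ is invertible and has norm $\sqrt\gamma$. Hence the equilibria are the pairs with $D^Ty=0$ and $Dx-h\in N_\Omega(y)$. Equivalently, $x$ is optimal in (2) and $y$ maximizes $-y^Th$ over

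$$\mathcal Q=\{y\in\Omega: D^Ty=0\}.$$

**Definition 2 (Time Constant).** Suppose the equilibrium set $\mathcal E$ is nonempty. The time constant $\tau$ is the infimum of the times $t$ such that every equilibrium has a neighborhood of initial states from which

$$\operatorname{dist}(u(t),\mathcal E)\le\tfrac12\operatorname{dist}(u(0),\mathcal E).$$

The neighborhoods may be arbitrarily small, which makes a lower bound on $\tau$ stronger.

**Definition 3 (Circuit Imbalance [8], [9]).** A nonzero vector of a subspace $W\subseteq\mathbb R^L$ is *elementary* if its support is minimal. The number $\kappa(W)$ is the largest ratio $|g_i/g_j|$ of nonzero entries of an elementary vector $g$, and $\kappa(\{0\})=1$. We put $\kappa(D)=\kappa(\ker D^T)$.

**Definition 4 (Reformulation).** Let $A$ have $M$ rows and put $V(b)=\min_x\|Ax-b\|_1$. An *$\varepsilon$-reformulation* of $A$ of size $L$ consists of $D$ and $\Omega$ as above and a real $L\times M$ matrix $R$ such that

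$$V(b)\le V_{D,\Omega}(Rb)\le(1+\varepsilon)V(b)\quad\text{for all } b\in\mathbb R^M.$$

It is *exact* if $\varepsilon=0$.

We do not bound the entries of $D$, $\Omega$ or $R$, or the effort spent in finding them. Nor do we require that a minimizer of the original problem be recoverable. By linear programming duality, the definition is equivalent to

$$\mathcal P\subseteq R^T\mathcal Q\subseteq(1+\varepsilon)\mathcal P,\qquad \mathcal P=\{y\in[-1,1]^M:A^Ty=0\}. \tag{4}$$

**Lemma 1 (Farkas [26]).** Let a nonempty polyhedron be defined inside an affine space by affine inequalities $\sigma_j\ge0$. Every affine function that is nonnegative on it equals $\lambda_0+\sum_j\lambda_j\sigma_j$ on that space, with all $\lambda_j\ge0$. If the function vanishes at a point of the polyhedron, then $\lambda_0=0$.

**Lemma 2 (Conformal Decomposition [8]).** We have $\kappa(W)=\kappa(W^\perp)$. Every $v\in W$ is a sum of at most $L$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $v$.

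Consequently, if $v'$ is the sum of those terms that vanish on an index set $Z$, then

$$\|v-v'\|_\infty\le\kappa(W)\sum_{j\in Z}|v_j|. \tag{5}$$

Indeed, each discarded term $g$ satisfies $\|g\|_\infty\le\kappa(W)\sum_{j\in Z}|g_j|$, and the terms do not cancel.

**Lemma 3 (Bonami's Inequality [27, Ch. 9]).** If $\phi$ is a multilinear polynomial of degree at most $r$ in independent uniform signs, then $\|\phi\|_{L^p}\le(p-1)^{r/2}\|\phi\|_{L^2}$ for $p\ge2$.

**Lemma 4 (Drift Bound).** Let $u'=(x',y')$ and $h'$ satisfy $Dx'-h'\in N_\Omega(y')$. Every trajectory of (3) satisfies

$$\|u(t)-u'\|\le\|u(0)-u'\|+\sqrt\gamma\,\big(\|D^Ty'\|+\|h-h'\|\big)\,t. \tag{6}$$

If $u'\in\mathcal E$, then $\frac{d}{dt}\|u-u'\|^2\le-2\|\rho\|^2$.

*Proof:* We use the computation of [1, Prop. 6] and [6]. Put $(\Delta x,\Delta y)=u-u'$, $\rho_1'=D^T\Delta y$ and $\rho_2'=y-P_\Omega(y+Dx-h')$. Let $\Phi'$ be the right side of (3) with $\rho'$ in place of $\rho$. Then

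$$-(u-u')^T\Phi'=\|\rho'\|^2+(D\Delta x+\rho_2')^T(\Delta y-\rho_2').$$

The last term is nonnegative, because $Dx-h'+\rho_2'\in N_\Omega(y-\rho_2')$ and $N_\Omega$ is monotone. Also $\|\dot u-\Phi'\|\le\sqrt\gamma(\|D^Ty'\|+\|h-h'\|)$. Both claims follow. ∎

## III. Theories of the Size–Conditioning Tradeoff

### A. Networks for Reformulated LAD Problems

Throughout this section $k$ is a sufficiently large integer. Put

$$w=4k,\qquad T=8k+1,\qquad n=4w+12w(T-1).$$

Let $q$ be the least power of two with $q\ge6w$, and put $G=nq$ and $m=G^{20}$.

Introduce a coordinate $s_{al}$ for each $a\in[n]$ and $l\in[m]$. Introduce also a coordinate $s_{al,a'l'}=s_{a'l',al}$ for each $a\ne a'$ and $l,l'\in[m]$. Let $B$ be the matrix of the equations

$$\sum_{l'}s_{al,a'l'}-s_{al}=0\qquad(a\ne a',\ l\in[m]). \tag{7}$$

These are the marginalization equations of the local marginal polytope [25]. Our design is

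$$A_k=[\,B,\ -B\,]^T.$$

It has entries $0,\pm1$ and $M=O(k^{124})$ rows, and $A_k^T\mathbf 1=0$. We call the coordinates belonging to $-B$ *mirror coordinates*.

**Theorem 1.** *For every exact reformulation of $A_k$ of size at most $2^k$, there is $b\in\{0,1\}^M$ such that the network (3) with $h=Rb$ has $\gamma\tau\ge2^k$.*

The proof takes five propositions. They concern the cone

$$\mathcal K=\{s\in\mathbb R^M:s\ge0,\ A_k^Ts=0\}.$$

Each $\alpha\in[m]^n$ gives a $0/1$ vector $s^\alpha\in\mathcal K$, whose ones are at the nonmirror coordinates $(a\alpha_a)$ and $(a\alpha_a,a'\alpha_{a'})$.

The hard data vectors come from a system of rules on $n$ variables. There are $T$ *levels*, numbered $1,\dots,T$, each with $2w$ *groups*. There are $T$ *layers*, numbered $0,\dots,T-1$, each consisting of *ports* and colored *slots*. Every port belongs to a group.

- Layer $0$ has one port from each group of level $1$. It has $w+1$ black slots and $w-1$ white slots.
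- Layer $j\ge1$ has one port from each group of level $j$ and two from each group of level $j+1$. It has $3w$ slots of each color.
- At level $T$, a fixed set of $w$ groups is prescribed black, and the others are prescribed white.

There are $n$ ports and slots in all, and we identify them with $[n]$. Each carries a variable $z_a\in\Sigma=\mathbb Z_2^{\log_2q}$. Within each layer, name the ports by distinct elements of $\Sigma$, and likewise the slots. The rules are as follows.

- (R1) Each port names a slot of its layer, and each slot names a port of its layer. A port of a level-$T$ group names a slot of the prescribed color.
- (R2) For a port and a slot of the same layer, the port names the slot if and only if the slot names the port.
- (R3) For two ports of the same group, one names a black slot if and only if the other does.

There is one rule per variable and at most one per pair. Let $\operatorname{viol}(z)\le n^2$ be the number of rules that $z$ violates.

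For a table $\beta\in\Sigma^{[n]\times[m]}$, let $Y_\beta\subseteq[M]$ consist of:

- all mirror coordinates;
- the coordinates $(al)$ for which $z_a=\beta_{al}$ violates the rule on $a$;
- the coordinates $(al,a'l')$ for which $(\beta_{al},\beta_{a'l'})$ violates the rule on $\{a,a'\}$.

With $z(\alpha,\beta)_a=\beta_{a\alpha_a}$, we have

$$\sum_{i\in Y_\beta}s_i^\alpha=\operatorname{viol}(z(\alpha,\beta)). \tag{8}$$

The first proposition shows that the rules have no fractional solution.

**Proposition 1.** *For all $\beta$ and all $s\in\mathcal K$, we have $\|s\|_\infty\le2^{9k}\sum_{i\in Y_\beta}s_i$.*

*Proof:* Let $\delta=\sum_{i\in Y_\beta}s_i$. Push the nonmirror coordinates of $s$ forward by $\beta$. This gives nonnegative measures $p_a$ on $\Sigma$ and $p_{aa'}$ on $\Sigma^2$, each with mass at most $\delta$ on violating values.

For fixed $a,a'$, the equations (7) involve disjoint coordinates, and the mirror coordinates sum to at most $\delta$. So each marginal of $p_{aa'}$ is within $\delta$ of $p_a$ or $p_{a'}$ in $L_1$-norm. Hence the total masses of the $p_a$ differ by at most $2\delta$. Likewise, the two sides of any rule (R2) or (R3) have masses differing by at most $3\delta$.

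Let $t$ be the total mass of $p_1$. Choose one port in each group. Let $wt+c_j$ be the total mass that the chosen ports of level $j$ give to black slots. Sum (R2) over all ports and all black slots of a layer, and use (R1) and (R3). This gives

$$c_1=t+O(n^2\delta),\qquad c_j+2c_{j+1}=O(n^2\delta)\quad(1\le j<T).$$

The prescribed colors give $c_T=O(n^2\delta)$. Therefore $t=O(2^Tn^2\delta)$. Every coordinate of $s$ is at most $t+3\delta$, which proves the claim. ∎

Nevertheless, any $2k$ variables can be made to look almost perfectly consistent.

**Proposition 2.** *There are probability distributions $\mu_S$ on $\Sigma^S$, for $S\subseteq[n]$ with $|S|\le2k$, that are consistent under taking marginals. Under them, the probabilities of violating the rules sum to at most $32k\,2^{-4k}$.*

*Proof:* We first assign weights to colorings of the groups. Write $(x)_r=x(x-1)\cdots(x-r+1)$. For real $x$, let $\pi_{N,x}$ be the signed measure on black and white colorings of $N$ objects that gives weight

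$$\frac{(x)_r\,(N-x)_{r'}}{(N)_{r+r'}} \tag{9}$$

to the event that $r$ specified objects are black and $r'$ others are white. These weights are consistent because $(x-r)+(N-x-r')=N-r-r'$. Let $F$ be the indicator of such an event with $r+r'<N$, and let $X$ be the number of black objects. Then

$$\pi_{N,x}[FX]=\big(r+(x-r)\big)\pi_{N,x}[F]=x\,\pi_{N,x}[F]. \tag{10}$$

Put $\theta_j=(-1/2)^{j-1}$ and $\theta=\theta_T=2^{-8k}$. On each level $j<T$ use $\pi_{2w,w+\theta_j}$. On level $T$ use

$$(1-2^{-4k})\,\pi^*+2^{-4k}\,\pi_{2w,w+\theta}.$$

Here $\pi^*$ colors the prescribed black groups black and applies $\pi_{w,\theta}$ to the rest.

Consider an event that specifies at most $2k$ groups of one level. Its weight under $\pi_{2w,w+\theta_j}$ is at least $4^{-2k}$, since each factor in the numerator of (9) is at least $w/2$. Its weight under $\pi^*$ is at least $-\theta$. Indeed, (9) is nonnegative for $r=0$, while for $r\ge1$ we have $|(\theta)_r|\le\theta\,r!$ and $(w)_{r+r'}\ge r!\,(w-\theta)_{r'}$. So the mixture on level $T$ also gives the event nonnegative weight.

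Let $\pi$ be the product of the level measures. It is nonnegative on events that specify at most $2k$ groups. By (10), on such events the number of black groups of level $j$ acts as the constant $w+\theta_j$. Give each port the color of its group. Since $\theta_1=1$ and $\theta_j+2\theta_{j+1}=0$, the number of ports of color $c$ in layer $j$ acts as the number $n_{jc}$ of slots of that color.

Now let $\mathcal M$ be a partial matching of ports to slots within layers, with at most $2k$ edges. Let $F_{\mathcal M}$ indicate that every matched port has the color of its slot. Let $r_{jc}$ count the matched slots of color $c$ in layer $j$. Define

$$\omega(\mathcal M)=\pi[F_{\mathcal M}]\Big/\prod_{j,c}(n_{jc})_{r_{jc}}\ \ge0.$$

Suppose $|\mathcal M|<2k$ and $a$ is unmatched, in layer $j$. We claim that the extensions of $\mathcal M$ by one edge at $a$ have total weight $\omega(\mathcal M)$.

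- If $a$ is a port, it has $n_{jc}-r_{jc}$ available slots of color $c$. This cancels the new factor in the denominator, and we sum over $c$.
- If $a$ is a slot of color $c$, summing over the unmatched ports multiplies $F_{\mathcal M}$ by the number of unmatched ports of color $c$. That number acts as $n_{jc}-r_{jc}$, which again cancels the new factor.

For a set $S$, take the matchings that cover $S$ and have no edge disjoint from $S$. Give them the weights $\omega$, and let each $a\in S$ name its partner. By the claim and $\omega(\emptyset)=1$, this defines consistent probability distributions $\mu_S$.

Only the prescribed colors of the $4w$ ports of level $T$ can be violated. Each is violated with probability at most $\theta+2^{-4k}\le2\cdot2^{-4k}$. ∎

For $\xi\in\Sigma^n$, let $\chi_\xi(z)=(-1)^{\xi\cdot z}$, and let $|\xi|$ count the indices $a$ with $\xi_a\ne0$. For $|\xi|\le2k$, let $\hat\mu(\xi)$ be the mean of $\chi_\xi$ under the distributions just constructed. Put

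$$\psi(z)=\sum_{|\xi|\le2k}\hat\mu(\xi)\chi_\xi(z),\qquad \Psi(\alpha,\beta)=\psi(z(\alpha,\beta)).$$

Then $|\psi|\le G^{2k}$. If a function depends only on $z_S$ with $|S|\le2k$, its uniform average against $\psi$ is its mean under $\mu_S$. For independent uniform $\alpha$ and $\beta$, the vector $z(\alpha,\beta)$ is uniform. Therefore

$$\mathbb E\,\Psi=1,\qquad \mathbb E[\Psi\cdot\operatorname{viol}]\le32k\,2^{-4k}. \tag{11}$$

**Proposition 3.** *For all functions $F_1(\alpha)$ and $F_2(\beta)$ with values in $[0,1]$, we have $\mathbb E[\Psi F_1F_2]\ge-3G^{-k}$.*

*Proof:* By linearity we may take $F_1$ to be the indicator of a set $X\subseteq[m]^n$. We remove pieces from $X$ as long as the remainder has density greater than $m^{-k/2}$. Choose a maximal $I\subseteq[n]$, possibly empty, such that some value of $\alpha_I$ has probability at least $m^{-|I|/2}$ in the remainder. Remove the piece $X'$ on which $\alpha_I$ takes this value.

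The density of $X'$ exceeds $m^{-(k+|I|)/2}$ and is at most $m^{-|I|}$, so $|I|<k$. By maximality, for $S$ disjoint from $I$, each value of $\alpha_S$ has probability at most $m^{-|S|/2}$ in $X'$. The final remainder contributes at least $-m^{-k/2}G^{2k}\ge-G^{-k}$.

Fix a piece $X'$. For $\xi$ supported outside $I$, put

$$\phi_\xi(\beta)=\mathbb E_{\alpha\in X'}\chi_\xi(z(\alpha,\beta)),\qquad Z(\beta)=\sum_{\xi\ne0}G^{2|\xi|}|\phi_\xi(\beta)|.$$

Let $S$ be the support of $\xi$. Then $\phi_\xi$ is a multilinear polynomial of degree $|\xi|$ in the independent signs $(-1)^{\xi_a\cdot\beta_{al}}$ with $a\in S$ and $l\in[m]$. Its coefficients are the probabilities of the values of $\alpha_S$, so $\|\phi_\xi\|_{L^2}\le m^{-|\xi|/4}$. At most $G^r$ vectors $\xi$ have $|\xi|=r$. Lemma 3 and $G\ge8k$ now give

$$\|Z\|_{L^{2k}}\le\sum_{r\ge1}\big(G^3\sqrt{2k}\,m^{-1/4}\big)^r\le G^{-3/2}.$$

Thus $\Pr[Z>1]\le G^{-3k}$.

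Fix $\beta$ with $Z(\beta)\le1$. On $X'$ the vector $z_I$ has a constant value $\zeta$. Hence

$$\mathbb E_{\alpha\in X'}\Psi=\sum_\xi a_\xi\phi_\xi(\beta),\qquad a_\xi=\sum_{\xi'}\hat\mu(\xi+\xi')\chi_{\xi'}(\zeta),$$

where $\xi'$ is supported in $I$ and $|\xi|+|\xi'|\le2k$. Always $|a_\xi|\le G^k$. If $|\xi|\le k$, then every $\xi'$ occurs, and

$$a_\xi=q^{|I|}\,\mathbb E_\mu\big[\mathbf 1_{z_I=\zeta}\,\chi_\xi\big].$$

In that case $|a_\xi|\le a_0$. Since $\phi_0=1$ and $Z\le1$, the terms with $|\xi|\le k$ have nonnegative sum. The other terms sum to at least $-G^kG^{-2k}=-G^{-k}$.

The tables with $Z>1$ contribute at least $-G^{-3k}G^{2k}=-G^{-k}$. So the mean of $\Psi F_2$ over $\alpha\in X'$ and all $\beta$ is at least $-2G^{-k}$. Weight the pieces by their densities and add the remainder. ∎

**Proposition 4.** *If $0<H\le2^{3k}$, then $H\operatorname{viol}(z(\alpha,\beta))-1$ is not a sum of at most $2^{3k}$ products $F_1(\alpha)F_2(\beta)$ of nonnegative functions.*

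*Proof:* Each product would be bounded by $Hn^2$. It would therefore be $Hn^2$ times a product of $[0,1]$-valued functions. Multiply the identity by $\Psi$ and average. By (11) and Proposition 3,

$$1\le H\big(32k\,2^{-4k}+3n^22^{3k}G^{-k}\big).$$

The right side tends to zero as $k$ grows, a contradiction. ∎

The next proposition finds, in any small formulation, a point that nearly satisfies complementary slackness and yet is comparatively far from the optimal face.

**Proposition 5.** *Let $\mathcal Q$ be any polyhedron defined inside an affine space by at most $2^{k+1}$ inequalities $\sigma_j\ge0$. Let $s:\mathcal Q\to\mathcal K$ be an affine map whose image contains $0$ and every $s^\alpha$. Suppose $s_i=\sum_j\nu_{ij}\sigma_j$ on $\mathcal Q$, with $\nu_{ij}\ge0$. Put*

$$\mathcal Q_0=s^{-1}(0),\qquad J=\{j:\sigma_j=0\text{ on }\mathcal Q_0\},\qquad U_i=\{j:\nu_{ij}>0\}.$$

*Then there is a table $\beta$ such that, with $U=\bigcup_{i\in Y_\beta}U_i$, every point of $\mathcal Q_0$ is a limit of points of $\mathcal Q$ at which*

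$$\max_{j\in J}\sigma_j>2^{2k-1}\sum_{j\in U}\sigma_j. \tag{12}$$

*Proof:* Note that $U_i\subseteq J$. Put $H=2^{3k}$, and suppose that for every $\beta$ the affine function

$$H\sum_{i\in Y_\beta}\sum_{j\in U_i}\sigma_j-\sum_{j\in J}\sigma_j \tag{13}$$

is nonnegative on $\mathcal Q$. It vanishes on $\mathcal Q_0$, so by Lemma 1 it equals $\sum_j\lambda_j(\beta)\sigma_j$ with $\lambda_j(\beta)\ge0$.

For each $\alpha$ choose a preimage of $s^\alpha$. There $\sum_{j\in J}\sigma_j>0$, because $s^\alpha\ne0$. Divide the values of all the $\sigma_j$ by this sum and call the results $\bar\sigma_j(\alpha)$. The number $t_i(\alpha)=\sum_{j\in U_i}\bar\sigma_j(\alpha)$ is at most $1$, and it is $0$ when $s_i^\alpha=0$. Thus $t_i(\alpha)\le s_i^\alpha$. By (8),

$$H\operatorname{viol}(z(\alpha,\beta))-1=\sum_j\bar\sigma_j(\alpha)\lambda_j(\beta)+H\sum_{i=1}^M\big(s_i^\alpha-t_i(\alpha)\big)\mathbf 1_{i\in Y_\beta}.$$

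This is a sum of at most $2^{k+1}+M$ nonnegative products, contrary to Proposition 4.

So (13) is negative at some point of $\mathcal Q$ for some $\beta$, and (12) holds at that point. Both sides of (12) scale linearly along the segment from any point of $\mathcal Q_0$ to that point. ∎

We can now prove Theorem 1. For later use, we begin with a general $\varepsilon$-reformulation. By (4) and $A_k^T\mathbf 1=0$, the map

$$s(y)=R^Ty+(1+\varepsilon)\mathbf 1$$

sends $\mathcal Q$ into $\mathcal K$. Since $-\mathbf 1$ and $s^\alpha-\mathbf 1$ lie in $\mathcal P$, there are $y^0,y^\alpha\in\mathcal Q$ with

$$s(y^0)=\varepsilon\mathbf 1,\qquad s(y^\alpha)=s^\alpha+\varepsilon\mathbf 1. \tag{14}$$

Let $x^i$ be optimal in (2) for $h=R\mathbf 1_{\{i\}}$, and put $r_i=R\mathbf 1_{\{i\}}-Dx^i$. Since $V(\mathbf 1_{\{i\}})\le1$, we have $\min_{y\in\Omega}r_i^Ty\ge-(1+\varepsilon)$. For $y\in\mathcal Q$ it follows that

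$$s_i(y)=r_i^Ty+1+\varepsilon=c_i+\sum_j\Big(r_{ij}y_j-\min_{v\in\Omega_j}r_{ij}v\Big), \tag{15}$$

where the constant $c_i$ and every term of the sum are nonnegative.

Now let $\varepsilon=0$. All terms of (15) vanish at $y^0$. Hence $c_i=0$ and $-r_i\in N_\Omega(y^0)$. Moreover, if $r_{ij}\ne0$, then $y_j^0$ is an endpoint of $\Omega_j$, and the $j$th term is $|r_{ij}|\,|y_j-y_j^0|$. So Proposition 5 applies, with the $\sigma$'s being the at most $2L$ distances to finite endpoints. Take its table $\beta$ and put

$$b=\mathbf 1_{Y_\beta},\qquad x^*=\sum_{i\in Y_\beta}x^i.$$

Then $Dx^*-Rb=-\sum_{i\in Y_\beta}r_i\in N_\Omega(y^0)$, so $(x^*,y^0)$ is an equilibrium. The $y$-component of any equilibrium minimizes $\sum_{i\in Y_\beta}s_i(y)$ over $\mathcal Q$. That minimum is zero, so by Proposition 1 this component lies in $\mathcal Q_0$.

Choose $y\in\mathcal Q$ arbitrarily near $y^0$ and satisfying (12). Put $\eta=\sum_{j\in U}\sigma_j(y)$ and start the network at $u(0)=(x^*,y)$. Then

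$$\operatorname{dist}(u(0),\mathcal E)\ge\max_{j\in J}\sigma_j(y)>2^{2k-1}\eta.$$

Obtain $y'$ from $y$ by resetting $y_j$ to $y_j^0$ whenever $r_{ij}\ne0$ for some $i\in Y_\beta$. Then $\|y-y'\|\le\eta$, $\|D^Ty'\|\le\sqrt\gamma\,\eta$, and $Dx^*-Rb\in N_\Omega(y')$. Apply Lemma 4 with $u'=(x^*,y')$ and $h'=Rb$. For $\gamma t\le2^k$ it gives

$$\|u(t)-u(0)\|\le(2+\gamma t)\eta\le2^{2k-2}\eta<\tfrac12\operatorname{dist}(u(0),\mathcal E).$$

The distance to $\mathcal E$ has therefore not been halved by time $2^k/\gamma$. This proves Theorem 1. ∎

The dynamics entered only through (6). The same lower bound holds for any network with the same equilibria that satisfies this estimate.

### B. Networks for Reformulated Equality and Inequality Constraints

In Theorem 1 the slow variables are the multipliers. We now show that the primal variables can be equally slow. Consider the following instance of (1):

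$$\text{Minimize }\|x+\mathbf 1\|_1+\|x-b\|_1\quad\text{subject to }A_k^Tx=0,\ x\ge0. \tag{16}$$

Its feasible set is $\mathcal K$.

**Theorem 2.** *Let $\mathcal K=S\mathcal Q$, where $S$ is linear and $\mathcal Q=\{\tilde x:C^T\tilde x=d,\ E^T\tilde x\le f\}$ has at most $2^k$ inequalities. Substitute $x=S\tilde x$ in the objective of (16), impose $\tilde x\in\mathcal Q$, and form the network (3). For some $b\in\{\pm1\}^M$, there are initial states arbitrarily near an equilibrium with the following property. For all $t\le2^k/\gamma$, the distance from $\tilde x(t)$ to the set of minimizers exceeds half its initial value.*

*Proof:* Put $\sigma=f-E^T\tilde x$. By Lemma 1 there are vectors $\nu_i\ge0$ and $\zeta_i$ such that

$$(S\tilde x)_i=\nu_i^T\sigma+\zeta_i^T(d-C^T\tilde x) \tag{17}$$

identically in $\tilde x$. Apply Proposition 5 with $s=S\tilde x$. Put $b_i=-1$ for $i\in Y_\beta$ and $b_i=1$ otherwise. On $\mathcal K$ the objective is at least $2M+2\sum_{i\in Y_\beta}x_i$, with equality at $0$. By Proposition 1, the set of minimizers is $\mathcal Q_0$.

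Define the multiplier $y$ as follows.

- On the two blocks of deviation rows it is $\mathbf 1$ and $-b$.
- On the inequalities it is $2\sum_{i\in Y_\beta}\nu_i$.
- On the equalities it is $2\sum_{i\in Y_\beta}\zeta_i$.

Differentiating (17) gives $D^Ty=0$. Thus $(\tilde x^0,y)$ is an equilibrium for each $\tilde x^0\in\mathcal Q_0$.

Take $\tilde x\in\mathcal Q$ near $\tilde x^0$ that satisfies (12) and $\|S\tilde x\|_\infty<1$. Put $\eta=\sum_{j\in U}\sigma_j(\tilde x)$. Each row of $D$ has norm at most $\sqrt\gamma$, so

$$\operatorname{dist}(\tilde x,\mathcal Q_0)>2^{2k-1}\eta/\sqrt\gamma.$$

Obtain $h'$ from $h$ by lowering $f_j$ by $\sigma_j(\tilde x)$ for each $j\in U$. Then $D\tilde x-h'\in N_\Omega(y)$ and $\|h-h'\|\le\eta$. By Lemma 4 with $u'=u(0)=(\tilde x,y)$, the state moves by at most $\sqrt\gamma\,\eta t\le2^k\eta/\sqrt\gamma$. This is less than half the initial distance. ∎

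### C. Circuit Imbalance of Approximate Reformulations

The last theorem concerns the matrix alone, and it does not require exactness.

**Theorem 3.** *Let $\varepsilon=2^{-15k}$. Every $\varepsilon$-reformulation of $A_k$ of size $L\le2^k$ has $\kappa(D)>2^k$.*

*Proof:* Suppose $\kappa=\kappa(D)\le2^k$, and put $W=\ker D^T$. We use (14) and (15).

For each $\alpha$, choose $i_0$ with $s^\alpha_{i_0}=1$. Then $r_{i_0}^T(y^\alpha-y^0)=1$. Decompose $y^\alpha-y^0\in W$ by Lemma 2. Some term $g$ and some index $j_0$ have $r_{i_0j_0}g_{j_0}\ge L^{-2}$. Shrink this term until equality holds, and call it $g^\alpha$. We say that $\alpha$ has *type* $(i_0,j_0)$. There are at most $ML$ types.

Fix a type and put $\lambda=1/(L^2|r_{i_0j_0}|)$. For $\alpha$ of this type, $|g^\alpha_{j_0}|=\lambda$. All nonzero entries of $g^\alpha$ therefore have magnitude between $\lambda/\kappa$ and $\lambda\kappa$. Define

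$$\mathcal C=\{v:\ y_j^0+(\lambda/\kappa)\operatorname{sign}(v_j)\in\Omega_j\text{ for all }j\},\qquad U_i=\{j:|r_{ij}|\lambda/\kappa>\varepsilon\}.$$

The cone $\mathcal C$ is a product of lines, half-lines and copies of $\{0\}$. We record three facts.

1. If $v\in\mathcal C$ and $j\in U_i$, then $r_{ij}v_j\ge0$. Otherwise the $j$th term of (15), which is at most $\varepsilon$ at $y^0$, would be negative at a point of $\Omega_j$. Thus $|v_j|$ is linear on $\mathcal C$ for these $j$. This includes $j_0$, which belongs to $U_{i_0}$ because $1/(L^2\kappa)>\varepsilon$.
2. We have $g^\alpha\in\mathcal C$, because $y^0+g^\alpha$ lies coordinatewise between $y^0$ and $y^\alpha$.
3. If $s_i^\alpha=0$, then (14) and (15) give $|r_{ij}(y_j^\alpha-y_j^0)|\le\varepsilon$ for all $j$, so $g^\alpha$ vanishes on $U_i$. Consequently, for every $i$,
$$t_i(\alpha):=\lambda^{-1}\sum_{j\in U_i}|g_j^\alpha|\le L\kappa\,s_i^\alpha.$$

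Fix $\beta$ and put $U=\bigcup_{i\in Y_\beta}U_i$. We claim that every elementary vector $g$ of $W$ that lies in $\mathcal C$ and vanishes on $U$ has $g_{j_0}=0$. If not, scale $g$ so that $\|g\|_\infty=\lambda/\kappa$. Then $y^0+g\in\mathcal Q$. By (15) and fact 1,

$$s_{i_0}(y^0+g)\ge|r_{i_0j_0}|\lambda/\kappa^2=(L\kappa)^{-2}\ge2^{-4k}.$$

On the other hand, $s_i(y^0+g)\le(L+1)\varepsilon$ for $i\in Y_\beta$. Proposition 1 then gives $2^{-4k}\le2^{9k}M(L+1)2^{-15k}$, which is false. This proves the claim.

By the claim and (5), the function

$$\kappa\sum_{i\in Y_\beta}\sum_{j\in U_i}|v_j|-|v_{j_0}|$$

is nonnegative on $W\cap\mathcal C$. It is linear there by fact 1. By Lemma 1 it equals $\sum_j\ell_j(\beta)|v_j|$ on that cone, with $\ell_j(\beta)\ge0$. Evaluate at $g^\alpha/\lambda$ and use (8):

$$L\kappa^2\operatorname{viol}(z(\alpha,\beta))-1=\sum_j\frac{|g_j^\alpha|}{\lambda}\ell_j(\beta)+\kappa\sum_{i=1}^M\big(L\kappa s_i^\alpha-t_i(\alpha)\big)\mathbf 1_{i\in Y_\beta}.$$

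Multiply by the indicator that $\alpha$ has the given type, and sum over types. By fact 3, we obtain at most $ML(L+M)\le2^{3k}$ nonnegative products. Since $L\kappa^2\le2^{3k}$, this contradicts Proposition 4. ∎

**Corollary.** *The polytope $\mathcal P_k=\{y\in[-1,1]^M:A_k^Ty=0\}$ has at most $2M$ facets. If it is an affine image of $\{v\in\mathbb R^L:Fv=c,\ v\ge0\}$, for any real $F$ and $c$, then $\max\{L,\kappa(\ker F)\}>2^k$.*

*Proof:* Move the origin to a preimage $v^0$ of $0\in\mathcal P_k$. The affine map becomes a linear map $R^T$. Then (4) holds with $\varepsilon=0$, $D=F^T$ and $\Omega_j=[-v_j^0,\infty)$. Apply Theorem 3. ∎

## IV. Upper Bound and Examples

The examples below are analytical. They show what reformulation can achieve in other cases.

### A. Well-Conditioned Problems

**Proposition 6.** *If $D$ has orthonormal columns, then $\gamma=2$ and $\tau\le7L^2\kappa(D)^2$ for every $\Omega$ and $h$ for which an equilibrium exists.*

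*Proof:* Write $(\Delta x,\Delta y)$ for the displacement from an equilibrium. Near that equilibrium,

$$\rho_1=D^T\Delta y,\qquad \rho_2=\Delta y-P_{\mathcal C}(\Delta y+D\Delta x),$$

where $\mathcal C$ is a product of lines, half-lines and copies of $\{0\}$. Let $\mathcal C^\circ$ be its polar cone. Then $\operatorname{dist}(\Delta y,\mathcal C)$ and $\operatorname{dist}(D\Delta x,\mathcal C^\circ)$ are at most $\|\rho_2\|$, and $\operatorname{dist}(\Delta y,\ker D^T)=\|\rho_1\|$.

Taking $Z$ in (5) to be the set of violated coordinates gives $\operatorname{dist}(v,W\cap\mathcal C)\le L\kappa(W)\operatorname{dist}(v,\mathcal C)$ for $v\in W$. The same holds for $\mathcal C^\circ$. Apply these bounds to $\ker D^T$ and to the column space of $D$. They show that the displacement is within $3L\kappa(D)\|\rho\|$ of the cone

$$\{D\Delta x\in\mathcal C^\circ,\ \Delta y\in\mathcal C\cap\ker D^T\}.$$

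Small elements of this cone have $\rho=0$. By Lemma 4, the trajectory stays near the equilibrium, and its distance to $\mathcal E$ decays at rate at least $(3L\kappa(D))^{-2}$. Finally, $9\ln2<7$. ∎

Thus badly scaled data or limiter thresholds cannot by themselves produce the time constant in Theorem 1.

### B. Ill-Conditioned Problems That Can Be Repaired

For any design,

$$V(b)=\min\{t:\ t\ge-v^Tb\text{ for every vertex }v\text{ of }\mathcal P\}.$$

This is an exact reformulation whose matrix is a single column of ones, so $\kappa=1$. Some size restriction in Theorem 3 is therefore necessary. When $\ker A^T$ has dimension two, as in the ill-conditioned example of [1, Sec. IV-B], this reformulation has at most $2M+1$ rows.

It can succeed where scaling fails. Suppose $\ker A^T$ is spanned by $(1,0,1,1)$ and $(-1,1,0,\delta)$, with $0<\delta<1$. Both vectors are elementary. Comparing their first and fourth entries shows that $\kappa\ge\delta^{-1/2}$ after every row scaling. Yet the reformulation above has at most nine rows and $\kappa=1$.

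### C. Network Flow Formulations

The kernel of a totally unimodular matrix has $\kappa=1$ [8]. By the Corollary, every standard-form totally unimodular extended formulation of $\mathcal P_k$ has more than $2^k$ variables. This includes formulations by network flows with arbitrary real capacities and demands.

## V. Conclusion

There are LAD designs with entries $0,\pm1$ for which no value-preserving linear reformulation has both polynomial size and polynomial circuit imbalance. For the same designs, no such reformulation gives a projection network of polynomial size, gain and time constant. Global convergence of these networks therefore cannot be turned into a general real-time guarantee by reformulation of this kind.

Three questions remain open. The first is the best exponent in the bound $2^{M^{\Omega(1)}}$. The second is whether second-order cone or semidefinite formulations avoid the tradeoff. The third is whether a similar lower bound holds from a prescribed initial state.
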